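# A Short Proof of the Composition Theorem for Exact Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bshouty and Mazzawi proved that an attribute-efficient exact learner can be combined with an exact learner whose hypotheses have polynomial shatter coefficient, to give an efficient learner for the composed class. We derive their general theorem from one recurrence, one short lemma and the pigeonhole principle, with the same hypothesis class and query bound.

The printed running time needs a correction, because it omits the simulations that fail. We prove the printed bound for all other work, and bound the total with an extra factor of at most the query bound. We show that the original algorithm needs this factor, and that no deterministic black-box algorithm meets the printed bound.

## 1 Introduction

If a class $\mathcal C_1$ is learnable, then so is its composition with a short, explicit list of concepts: one treats each concept as a new variable. This is the Composition Lemma [10, 12]. Bshouty and Mazzawi [7, Theorem 1] replaced the list by a learnable class $C_2$, which may be exponentially large. In their bounds, the length of the list is replaced by the shatter coefficient of the hypotheses used to learn $C_2$.

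In this paper we give a short proof of their theorem. It occupies Section 3 and uses no outside result. The next two subsections compare it with earlier work and explain the correction to the running time.

### 1.1 Earlier Proofs

Composition theorems for classes of constant VC-dimension were proved in [3, 6]. Auer and Long [2] and Geneson and Tang [9] bound the number of mistakes for composed classes by a weighted vote among copies of the learners. That method does not provide the hypothesis class or the running time required here. The only proof of the present theorem that we know is the one in [7].

That proof begins with the Composition Lemma. It then develops three procedures, each with its own analysis, which maintain labelings of the sample together with suspended runs of the inner learner. Finally, a progress argument shows that the inner concepts of the target eventually appear among the hypotheses, so that the Composition Lemma applies.

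We keep the underlying strategy of [7]. We simulate the inner learner on guessed labels (as also in [6]), give it the earliest counterexample, and charge each restart of the outer learner to a query of the inner one. The proof becomes simpler for three reasons.

1. The set of hypotheses only grows, and it does so by a single rule: flip the newest label of a member and fit again. No labelings or suspended runs are stored, and runs that halt need no separate treatment.
2. One comparison of two consecutive simulations shows both that this set is rich enough and that the approximation to an inner concept seldom changes.
3. We do not wait for the inner concepts to be found. Any stage in which their approximations do not change is the last stage, and the pigeonhole principle supplies one. The Composition Lemma is not needed.

Flipping a learner's own prediction is the device behind the experts of Ben-David, Pál and Shalev-Shwartz [4]. The earliest-counterexample rule is familiar from sample compression [8], and its stability is exploited in [5].

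### 1.2 The Running Time

Let $\rho$ be the query bound, $s$ the shatter coefficient on $\rho$ points, and $\tau$ the bound on the number of stages. Let $t_1,t_2$ be the running times of the outer and inner learners, and $q_2$ the query bound of the inner one. The time stated in [7] is

$$O\big(s\,(t_2+\rho q_2)+\tau\, t_1(s)\big). \tag{1}$$

It rests on Fact 3 of [7], whose proof counts one simulation for each hypothesis found and omits the simulations that find none. Counting those too, as Fact 2 of [7] does, gives

$$O\big(\rho s\,(t_2+\rho q_2)+\tau\, t_1(s)\big). \tag{2}$$

We prove (2) for the total time, and (1) for everything except the failed simulations. We do not prove (1) for the total time, since Section 4 shows that this claim is false. The correction does not affect which classes are shown to be learnable in polynomial time.

## 2 Preliminaries

A *concept* over a set $X$ is a map $X\to\{0,1\}$. For a class $H$ of concepts, the *shatter coefficient* $\mathcal S(H,m)$ is the largest number of distinct vectors $(h(x_1),\dots,h(x_m))$, $h\in H$, over all choices of $x_1,\dots,x_m\in X$. It is nondecreasing in $m$.

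Let $\mathcal C=\{C^{(n)}\}$, where $C^{(n)}$ is a class over $\{0,1\}^n$. This family is *closed under combinations* if, whenever $f\in C^{(k)}$ and $r_1,\dots,r_k\in\{1,\dots,\ell\}$, the function $z\mapsto f(z_{r_1},\dots,z_{r_k})$ belongs to $C^{(\ell)}$. For a class $D$ over $X$, put

$$\mathcal C(D)=\{f(p_1,\dots,p_k)\mid k\ge 1,\ f\in C^{(k)},\ p_1,\dots,p_k\in D\}.$$

### 2.1 The Learning Model

We use exact learning from equivalence queries [1, 11]. The answer to a query EQ$(h)$ is "YES" if $h$ equals the target, and otherwise a *counterexample*, a point where the two differ. A deterministic algorithm *learns $C$ from $H$ in time $t$ with $q$ queries* if, for every target in $C$, it asks only hypotheses from $H$ and obtains "YES" within $t$ steps and $q$ queries.

The last query is thus counted. The bound of [7] also needs this convention. Otherwise a class $\{p\}$ would cost no queries, and the theorem would distinguish $p$ from $\neg p$ with none.

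As in the analysis of [7], bounds that depend on the number of variables are taken to be nondecreasing, evaluating a hypothesis costs one step, and checking that a query belongs to $H$ is possible and is not charged.

We will run learners on answers that may fit no target. We *abort* such a run if it stops without "YES", or is about to exceed its time or query bound, or to ask a hypothesis outside $H$. By the definition of learning,

> $(*)$ a run is never aborted if all its answers are counterexamples with respect to one fixed concept in $C$.

## 3 The Algorithm

Let $\mathcal A_1$ and $\mathcal A_2$ be the outer and inner learners. We run $\mathcal A_1$ with a set of hypotheses of $\mathcal A_2$ as its variables, enlarge the set after each counterexample, and restart $\mathcal A_1$ whenever its run is aborted. Every inner concept has a representative in the set that agrees with it on the points seen so far, and this representative seldom changes. During some run of $\mathcal A_1$, none of the representatives needed for the target changes. That run cannot be aborted.

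Subsection 3.1 constructs the set, and Subsection 3.2 proves the theorem.

### 3.1 Growing the Set of Hypotheses

Let $\mathcal A_2$ learn a nonempty class $C_2$ from $H_2$ in time $t_2$ with $q_2$ queries. Let $x_1,x_2,\dots$ be any sequence in $X$, with repetitions allowed, and write $g[m]=(g(x_1),\dots,g(x_m))$.

For $y\in\{0,1\}^m$, the call $\mathrm{Fit}(y)$ runs $\mathcal A_2$ from the start. When $\mathcal A_2$ asks EQ$(h)$, the call returns $h$ if $h[m]=y$. Otherwise it answers with $x_i$, for the least $i$ such that $h(x_i)\ne y_i$. If the run is aborted, the call *fails*.

Let $G_0$ consist of the first query of $\mathcal A_2$, which is Fit of the empty vector. Omitting the calls that fail, define

$$G_m=G_{m-1}\cup\big\{\mathrm{Fit}\big(g[m-1],\,1-g(x_m)\big)\ \big|\ g\in G_{m-1}\big\}. \tag{3}$$

**Lemma 1.**

1. *At most $\mathcal S(H_2,m)$ calls succeed in the construction of $G_0,\dots,G_m$. In particular, $|G_m|\le\mathcal S(H_2,m)$.*
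2. *For every $p\in C_2$, the hypothesis $p^{(m)}=\mathrm{Fit}(p[m])$ exists and belongs to $G_m$. Moreover, $p^{(m)}\ne p^{(m-1)}$ for at most $q_2-1$ values of $m$.*

**Proof.** A hypothesis $g\in G_{m-1}$ and the one produced from it in (3), if any, realize the two different extensions of $g[m-1]$. By induction, the results of the successful calls have distinct vectors on $x_1,\dots,x_m$. This proves part 1.

By $(*)$, the call $\mathrm{Fit}(p[m])$ does not fail. Clearly $p^{(0)}\in G_0$. Suppose $g=p^{(m-1)}\in G_{m-1}$. Since the least index is always chosen, $\mathrm{Fit}(p[m])$ repeats the run of $\mathrm{Fit}(p[m-1])$ up to its last query $g$.

- If $g(x_m)=p(x_m)$, the run stops there, and $p^{(m)}=g\in G_m$.
- Otherwise the run asks at least one more query. Also $p[m]=(g[m-1],1-g(x_m))$, so $p^{(m)}\in G_m$ by (3).

Each of these runs asks between $1$ and $q_2$ queries, so the second case occurs at most $q_2-1$ times. ■

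### 3.2 The Main Algorithm

The algorithm is in Figure 1. A *stage* is one execution of lines 2–7. The list $g_1,\dots,g_\ell$ stays fixed throughout a stage.

```
Algorithm Compose(A1, A2)

1. m ← 0; compute G_0.
2. Let g_1, ..., g_ℓ be the members of G_m.
3. Run A1(ℓ) from the start. Whenever it asks EQ(h):
4.     Ask EQ(h(g_1, ..., g_ℓ)); on "YES", return this hypothesis.
5.     m ← m + 1; x_m ← the counterexample; compute G_m by (3).
6.     Answer A1(ℓ) with (g_1(x_m), ..., g_ℓ(x_m)).
7. When the run is aborted, go to 2.
```

**Fig. 1.** Learning the composed class

**Theorem 1.** *Let $\mathcal C_1$ be closed under combinations, and let $\mathcal A_1(n)$ learn $C_1^{(n)}$ from $H_1^{(n)}$ in time $t_1(n)$ with $q_1(n)$ queries. Let $\mathcal A_2$ learn $C_2$ from $H_2$ in time $t_2$ with $q_2$ queries. For a target $f(p_1,\dots,p_k)\in\mathcal C_1(C_2)$, put*

$$\tau=kq_2,\qquad \rho_0=0,\qquad \rho_{i+1}=\rho_i+q_1\big(\mathcal S(H_2,\rho_i)\big),$$

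*and let $\rho=\rho_\tau$ and $s=\mathcal S(H_2,\rho)$. Then* Compose *learns $\mathcal C_1(C_2)$ from $\mathcal H_1(H_2)$ with at most $\rho$ queries. Its running time is bounded by (2). Excluding the failed calls to* Fit, *it is bounded by (1).*

**Proof.** Suppose that the first $\tau$ stages are all aborted. By Lemma 1, the tuple $(p_1^{(m)},\dots,p_k^{(m)})$ changes at most $k(q_2-1)<\tau$ times as $m$ grows. Hence it is constant throughout one of these stages.

At the start of that stage its entries belong to $G_m$, so the tuple is $(g_{r_1},\dots,g_{r_k})$ for some indices $r_j\le\ell$. Since it is the same at the end of the stage, each $g_{r_j}$ agrees with $p_j$ on every counterexample received during the stage.

Let $F(z)=f(z_{r_1},\dots,z_{r_k})$, which belongs to $C_1^{(\ell)}$. When $\mathcal A_1$ asks EQ$(h)$ in this stage, its answer $z=(g_1(x),\dots,g_\ell(x))$ comes from a counterexample $x$, and so

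$$h(z)\ne f(p_1(x),\dots,p_k(x))=F(z).$$

By $(*)$ the run is not aborted, a contradiction. Thus "YES" is obtained within $\tau$ stages. All queries lie in $\mathcal H_1(H_2)$ by construction.

A stage that starts with $m\le\rho_i$ has $\ell\le\mathcal S(H_2,\rho_i)$, so it asks at most $\rho_{i+1}-\rho_i$ queries. By induction, at most $\rho$ queries are asked in total.

The runs of $\mathcal A_1$ take time $O(\tau t_1(s))$, and translating their queries and answers takes $O(\rho s)$. A call to Fit compares at most $q_2$ hypotheses with at most $\rho$ labels, so it takes time $O(t_2+\rho q_2)$. There are at most $\rho s$ calls, and by Lemma 1 at most $s$ of them succeed. This gives both time bounds. ■

## 4 The Cost of Failed Simulations

This section is not needed for Theorem 1. It shows that the correction to (1) is necessary. Constants in $O(\cdot)$ are absolute, and we identify a concept with the set on which it equals 1.

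We first show that (2) is tight for the algorithm of [7].

**Example.** Let $X=\{1,\dots,N\}\cup\{a,b,c\}$. Let $C_2$ consist of the singletons and $\{a,b\}$, and let $H_2=C_2\cup\{\emptyset\}$. The learner $\mathcal A_2$ asks $\emptyset$, and on counterexample $x$ it asks $\{x\}$. After a second counterexample it idles for $T$ steps and asks $\{a,b\}$. Thus $q_2=3$ and $t_2=T+O(1)$.

Let $\mathcal C_1$ consist of the single variables, and let $\mathcal A_1$ ask the constant 1 exactly $N$ times and then try each variable. For the target $\{c\}$ we have $\tau=3$ and $\rho,s,t_1(s)=O(N)$. So (1) is $O(N(T+N))$ and (2) is $O(N^2(T+N))$.

Let the first $N$ counterexamples be $1,\dots,N$. After the first stage, for every $i<j\le N$, the procedure Find_Complete of [7] resumes the run suspended at $\{i\}$ with the counterexample $j$. It spends $T$ steps to reach $\{a,b\}$ and $i$ evaluations to find the earliest counterexample, and then returns NULL. The total time is $\Omega(N^2(T+N))$.

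A different reduction would not restore (1). Call a learner *black-box* if, apart from the numerical bounds, it obtains information about $C_2$ and $H_2$ only by running $\mathcal A_2$ and observing its queries. It may suspend and copy runs. It must present its hypotheses as $h(g_1,\dots,g_\ell)$ with $h\in H_1^{(\ell)}$ and $g_i\in H_2$.

**Theorem 2.** *No deterministic black-box learner achieves time (1) under the assumptions of Theorem 1, however many queries it may ask.*

**Proof.** Let $X=\{1,\dots,2k\}$ with $k\ge8$, and let $C_2$ be the set of pairs in a perfect matching $M$ of $X$. Let $H_2$ consist of these pairs, the singletons and $\emptyset$. The learner $\mathcal A_2$ asks $\emptyset$, receives $x$, asks $\{x\}$ and receives $y$. It then idles for $T$ steps, asks $\{x,y\}$ if this pair is in $M$, and stops otherwise. So testing whether a pair belongs to $M$ costs $T$ steps, and running $\mathcal A_2$ reveals nothing else.

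Let $\mathcal C_1=\mathcal H_1$ be the disjunctions of at most $k$ variables, learned by trying them all. We have $s\le3k+1$, and all parameters except $t_2$ depend only on $k$. Hence (1) is $O(kT)$ once $T$ is large enough in terms of $k$.

Take as target the union of the $k$ pairs, which is $X$. The teacher always returns the least uncovered point, which reveals nothing about $M$. The final hypothesis covers $X$ with at most $k$ members of $H_2$, so it lists $M$. Therefore $M$ is determined by the outcomes of the tests.

Suppose that, for every $M$, at most $N$ distinct pairs are tested, where $N\ge k$. The outcomes, padded with zeros, form a string of length $N$ with at most $k$ ones. There are at least $k!$ matchings, so

$$(k/e)^k\le k!\le\sum_{i\le k}\binom Ni\le(eN/k)^k .$$

Thus $N\ge k^2/e^2>k$, and some matching forces time $\Omega(k^2T)$. ■

## 5 Applications

For an attribute-efficient outer learner, the recurrence in Theorem 1 has a simple bound. Logarithms are to base 2.

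**Corollary 1.** *In Theorem 1, suppose that $q_1(n)\le a\log(2n)$ and $\mathcal S(H_2,m)\le\gamma m^d$ for all $n,m\ge1$, where $a,\gamma,d\ge1$. Then*

$$\rho\le 2a\tau\big(\log(2\gamma)+d\log(2ad\tau)\big).$$

**Proof.** Put $D=ad\tau$. The recurrence gives $\rho\le\tau q_1(s)\le a\tau\log(2\gamma)+D\log\rho$. Applying $\log y\le y$ to $y=\rho/(2D)$ gives $D\log\rho\le D\log(2D)+\rho/2$. Substitute and rearrange. ■

Winnow [11] learns monotone conjunctions of at most $k$ out of $n$ variables in polynomial time with $O(k\log(2n))$ queries. Hence conjunctions of $k$ concepts from $C_2$ are learnable with

$$O\big(k^2q_2\,(d\log(2dkq_2)+\log\gamma)\big)$$

queries, and for constant $d$ the time is polynomial in $k,q_2,t_2$ and $\gamma$. This recovers the query bound of [7, Theorem 2].

The proof also tolerates errors, an extension announced in [7]. Suppose that at most $\eta$ of the returned points are not true counterexamples, while every "YES" is correct. Lemma 1 holds for any sequence of points. Among $\tau+\eta$ aborted stages, one would contain neither a change of the tuple nor a false counterexample, which is impossible as before. So the same algorithm succeeds with at most $\rho_{\tau+\eta}$ queries.
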